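# Two Persistent Candidates Attain the Exact Discovery Cost in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the persistent candidate model of Tong et al. (2026), a linear bandit learner with $K$ actions keeps $k$ of them between rounds and may otherwise play only $q$ random challengers. Their regret bound adds a discovery cost $O((K-k)\log(K-k)/q)$ to a learning term $O(d\sqrt T\log T)$. We improve both terms for every $k\ge2$. From a uniformly random initial set, the expected regret of our algorithm exceeds that of the best policy *that knows all mean rewards* by only a learning term. The discovery cost is therefore optimal on every instance, with leading constant one, and never exceeds $2(K-k)/q$. The learning term is $O(d\sqrt T\log T)$ under martingale noise and the near-optimal $\widetilde O(\sqrt{dT})$ under independent rewards. We also remove the factor $\log(K-k)$ from both high-probability bounds of Tong et al. For $k=1$, we show that no policy can remove the logarithm in general.

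## 1 Introduction

An optimistic linear bandit algorithm spends most of its time scoring actions when the action set is large. Tong et al. (2026) reduce this work by scoring only $k$ retained actions and $q$ uniformly drawn challengers. Their algorithm, PC-LinUCB, has regret
$$O\Big(d\sqrt T\log T+\frac{K-k}{q}\log(K-k)\Big)$$
at fixed confidence. They also prove that waiting for a unique optimal action costs $\Omega(\Delta_{\min}(K-k)/q)$ over long horizons when $q\le(K-k)/2$.

These bounds differ by a logarithm for constant gaps, and by much more when many actions are nearly optimal. The learning term is also a factor of about $\sqrt d$ above the rate $O(\sqrt{dT\log K})$ that is possible with full access (Bubeck et al., 2012). Full-access methods, including the $O(d\sqrt T)$ elimination algorithm of Wang (2026), sample from an exploration design. A learner with $k<d$ cannot keep such a design available.

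Two other lines of work restrict access to actions. In bandits with bounded arm memory, a stored incumbent is compared with new arms, but the learner decides when to move to the next arm (Liau et al., 2018; Assadi and Wang, 2020; Agarwal et al., 2022). In bandits with arriving arms, the learner competes with the best arm so far, but arms stay available after they arrive (Ghalme et al., 2021; Zheng et al., 2026). The persistent candidate model has both difficulties: challengers keep arriving during a test, and those not retained are lost until they are drawn again. Its candidate sets also depend on past rewards. For arbitrary adaptive action sets, such dependence rules out $\widetilde O(\sqrt{dT})$ regret (Jin, 2026).

We propose Persistent Candidate Testing (PC-Test), which keeps an incumbent and one contender. The contender is tested at increasing accuracy, and a challenger that needs a coarser test takes its place. We show that such interruptions quickly become rare. Since the best action seen so far arrives at a uniformly random time, it is seldom interrupted.

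Three ingredients come from earlier work. Scores that only tighten follow the clipped scores of Tong et al. Counting updates by determinant doubling follows Abbasi-Yadkori et al. (2011). Separating the data by accuracy level follows Auer (2002) and Chu et al. (2011).

This paper makes four contributions.

- We bound the expected regret by the exact discovery cost of the instance plus a learning term (Theorems 1 and 3).
- We reduce the learning term to $\widetilde O(\sqrt{dT})$ for independent rewards, even when $k=2$ and $q=1$.
- We remove $\log(K-k)$ from the problem-independent and problem-dependent high-probability bounds, under the original noise assumption (Theorem 2).
- We prove that the condition $k\ge2$ is necessary (Theorem 4).

## 2 Problem Formulation and Algorithm

### 2.1 Problem Setting

Action $i\in[K]$ has a known feature $x_i\in\mathbb R^d$ and mean $\mu_i=\langle x_i,\theta^\star\rangle\in[-1,1]$, where $\|x_i\|_2\le L$ and $\|\theta^\star\|_2\le S$. Playing $I_t$ returns $Y_t=\mu_{I_t}+\eta_t$. The noise $\eta_t$ is $R$-sub-Gaussian conditionally on everything that precedes it. We say that rewards are *independent* if, in addition, the conditional law of $Y_t$ depends only on $I_t$.

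Let $i^\star$ be an optimal action, with mean $\mu^\star$, and put $\Delta_i=\mu^\star-\mu_i$. The smallest positive gap is $\Delta_{\min}$ and the largest gap is $\Delta_{\max}$. For a horizon $T\ge2$, the regret is $R_T=\sum_{t\le T}\Delta_{I_t}$.

Set $N=K-k$ and fix $1\le q\le N$. A *policy* enters round $t$ with an active set $\mathcal A_{t-1}$ of size $k$. It receives a uniform $q$-subset $\mathcal R_t$ of the other $N$ actions. It must choose both $I_t$ and $\mathcal A_t$ from $\mathcal D_t=\mathcal A_{t-1}\cup\mathcal R_t$. This is the policy class of Tong et al.

For $u\ge0$, let
$$\kappa(u)=|\{i:\Delta_i\le u\}|,\qquad \rho(u)=\binom{N-\kappa(u)}{q}\Big/\binom Nq,$$
with $\rho(u)=0$ if $N-\kappa(u)<q$. The *discovery cost* from a set $\mathcal A$ is
$$\Psi_T(\mathcal A)=\int_0^2\mathbf 1\{\Delta_i>u\text{ for all }i\in\mathcal A\}\sum_{t=1}^T\rho(u)^t\,du .$$
Theorem 3 identifies $\Psi_T(\mathcal A_0)$ as the optimal regret when $\theta^\star$ is known. Since $\rho(u)\le e^{-q\kappa(u)/N}$,
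$$\sum_{t\ge1}\rho(u)^t\le\frac{N}{q\kappa(u)},\qquad \Psi_T(\mathcal A)\le\frac Nq\int_0^{\Delta_{\max}}\frac{du}{\kappa(u)}\le\frac{2N}q. \tag{1}$$
Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

### 2.2 Confidence Intervals and Frozen Scores

Fix $\lambda>0$ and $\delta\in(0,1)$, and let
$$J=\lceil\log_4T\rceil,\qquad \Lambda=\Big\lceil d\log_2\Big(1+\frac{TL^2}{\lambda d}\Big)\Big\rceil .$$
The algorithm has levels $1,\dots,J$ and two variants. The split variant is used only with independent rewards.

| Variant | Ridge regressions | $\beta$ | $M$ |
|---|---|---|---|
| Pooled | one, shared by all levels | $R\sqrt{d\log(1+\frac{TL^2}{\lambda d})+2\log\frac1\delta}+\sqrt\lambda S$ | $\Lambda$ |
| Split | one for each level | $R\sqrt{2\log(2KJ/\delta)}+\sqrt\lambda S$ | $J\Lambda$ |

In both variants, put
$$\bar\beta=\max\{\beta,1\},\qquad \Gamma=\bar\beta^2M,\qquad \omega_\ell=2^{1-\ell},\qquad n_\ell=\lceil\bar\beta^2\rceil4^\ell .$$

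A *level-$\ell$ test* plays one action for $n_\ell$ consecutive rounds. If the test is completed, its observations enter the regression used by level $\ell$. Otherwise they are discarded. Each regression has $V=\lambda I+\sum x_{I_s}x_{I_s}^\top$ and $\widehat\theta=V^{-1}\sum x_{I_s}Y_s$, with sums over its own observations.

Action $i$ is *$\ell$-known* once $n_\ell\|x_i\|_{V^{-1}}^2\le1$ in the regression used by level $\ell$. At the first such moment, possibly time zero, we freeze $\widehat\mu_\ell(i)=\langle x_i,\widehat\theta\rangle$. The *depth* $r(i)$ is the largest $r\in\{0,\dots,J\}$ such that $i$ is $\ell$-known for all $1\le\ell\le r$.

The lower scores of $i$ are $\underline\mu_0(i)=-1$ and, for $1\le\ell\le r(i)$,
$$\underline\mu_\ell(i)=\text{the point of }\big[\underline\mu_{\ell-1}(i),\ \underline\mu_{\ell-1}(i)+\omega_\ell\big]\text{ closest to }\widehat\mu_\ell(i)-\omega_\ell/2 .$$
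The intervals $[\underline\mu_\ell(i),\underline\mu_\ell(i)+\omega_\ell]$ are nested and never change once defined. These quantities are defined for all actions but are computed only for candidates.

### 2.3 Persistent Candidate Testing

**Batches.** Let $k\ge2$. A set $\mathcal P\subset\mathcal A_0$ of $k-2$ actions stays active forever. The other $N+2$ actions form the *pool*, and two pool actions are active at any time.

In round $t$, draw $j$ with the law of the number of those two actions in a uniform $q$-subset of the pool. Choose $j$ of them and $q-j$ challengers uniformly. The result is a uniform $q$-subset of the pool, independent of the past. Its union with $\mathcal P$ is the *batch* $\mathcal Q_t\subseteq\mathcal D_t$. Thus the batches are i.i.d. given $\mathcal P$.

**Thresholds and requests.** The algorithm keeps thresholds $b_0,\dots,b_J$, initially $-1$, and an incumbent $a$, initially any active action. To *inspect* $i$ is to set
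$$b_\ell\leftarrow\max\{b_\ell,\ \underline\mu_{\min\{\ell,r(i)\}}(i)\}\qquad(0\le\ell\le J)$$
and to set $a\leftarrow i$ if $b_J$ increases. Action $i$ *requests level* $\ell\in[J]$ if
$$r(i)=\ell-1\quad\text{and}\quad\underline\mu_{\ell-1}(i)+\omega_{\ell-1}>b_{\ell-1}.$$
The contender $c$ is the action whose test started most recently. Initially there is none.

**Algorithm 1 (PC-Test).** In each round $t=1,\dots,T$:

1. Form the batch $\mathcal Q_t$.
2. Find the lowest level $\ell$ requested by an action in $\mathcal Q_t\cup\{c\}$, if there is one. If no test is running, or the running test has level above $\ell$, start a level-$\ell$ test of such an action and abandon any running test. Break ties in favor of $c$, then by index.
3. Inspect every action in $\mathcal Q_t$.
4. If a level-$\ell$ test is running and $b_{\ell-1}>\underline\mu_{\ell-1}(c)+2\omega_{\ell-1}$, *cancel* it.
5. Play $c$ if a test is running, and play $a$ otherwise.
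6. If this play completes the test, update its regression and inspect $c$.
7. Choose a $k$-subset $\mathcal A_t\subseteq\mathcal D_t$ containing $\mathcal P$, $a$ and $c$.

**Computational cost.** At most $M$ tests are completed (Lemma 5). After each one, store $\widehat\theta$ and the vector $v$ in the rank-one update $V^{-1}\leftarrow V^{-1}-vv^\top$. An action's scores can then be advanced past one test with two inner products. If each action caches its progress, its scores cost $O(dM+J)$ over the whole run. The total time is
$$O\big(T(k+q+J)+K(dM+J)+d^2M\big).$$
For constant $L^2/\lambda$, scoring in the pooled variant costs $O(Kd^2\log T)$ in total. This is within the $O(T(k+q)d^2)$ scoring cost of PC-LinUCB whenever $T\ge(N/q)\log N$, which is necessary for the earlier regret bound to be nontrivial. Scoring in the split variant costs a factor $J$ more.

## 3 Regret Analysis

### 3.1 Main Results

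Both theorems hold for the pooled variant, and also for the split variant when rewards are independent.

**Theorem 1 (Exact discovery cost).** Let $k\ge2$. On every instance, Algorithm 1 satisfies
$$\mathbb E[R_T]\le\Psi_T(\mathcal P)+C\sqrt{\Gamma T}+2\delta T .$$
If $\mathcal A_0$ is a uniform $k$-subset of $[K]$ and $\mathcal P$ is a uniform $(k-2)$-subset of $\mathcal A_0$, then
$$\mathbb E[R_T]\le\mathbb E[\Psi_T(\mathcal A_0)]+C\sqrt{\Gamma T}+2\delta T. \tag{2}$$

By Theorem 3, no policy started from $\mathcal A_0$ can improve on the first term of (2). For $\delta=1/T$ and constant $R,L,S,\lambda$, the remaining terms are
$$O\big(d\sqrt T\log T\big)\ \text{ (pooled)},\qquad O\big(\sqrt{dT\log(KT)}\,\log T\big)\ \text{ (split)}.$$

The saving in the discovery term can be of order $K$. For example, if $\Delta_i=(i-1)/K$, then (1) gives $\Psi_T\le(1+\log K)/q$, compared with the earlier term of order $(N/q)\log N$.

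**Theorem 2 (High-probability regret).** Let $k\ge2$ and $\delta'\in(0,1)$. Put $z=\log(e/\delta')$ and $\Gamma'=\bar\beta^2(M+z)$. With probability at least $1-\delta-\delta'$, Algorithm 1 satisfies
$$R_T\le C\min\Big\{\sqrt{\Gamma'T},\ \frac{\Gamma'}{\Delta_{\min}}\Big\}+C\,\frac{K-k}{q}\log\frac e{\delta'} .$$

The pooled variant uses the same $\beta$ and the same noise assumption as Theorems 1 and 2 of Tong et al. When $z=O(d\log(1+TL^2/(\lambda d)))$, it recovers both of their learning terms up to absolute constants. Its discovery term has no factor $\log(K-k)$.

### 3.2 Proof Sketch

Fix a level $\ell$. An uninterrupted contender passes all levels up to $\ell$ within $D=n_1+\dots+n_\ell$ rounds. Appendix A proves the following steps in full.

**Requests become rare.** The set of actions requesting a level at most $\ell$ only shrinks. Between completed tests the scores are fixed, so a cancellation requires a new record in an i.i.d. sequence. Records are rare, so frequent requests force a test to be completed. This can happen only $M$ times. It follows that a window of $D$ rounds near time $t$ contains such a request with probability $O(MD/t)$.

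**The best arrival is tested.** The best of the first $t$ batches has a uniform arrival time. If no competing request appears within $D$ rounds of it, the incumbent's mean comes within $\omega_\ell$ of the best mean in that batch. An exchangeability argument bounds the probability of failure by $O((MD/t)^{3/4})$.

**Summing over levels.** Since $MD=O(\Gamma4^\ell)$, the action played in round $t$ is within $O(\sqrt{\Gamma/t})$ of the best action in the first $t$ batches, in expectation. The expected cumulative gap of that best action is at most $\Psi_T(\mathcal P)+4/q$.

## 4 Tradeoff Between Access and Regret

### 4.1 Access-Induced Regret

The next result applies the waiting-time argument of Tong et al. to every gap threshold.

**Theorem 3 (Regret with known means).** On every instance, every policy started from $\mathcal A_0$ has $\mathbb E[R_T]\ge\Psi_T(\mathcal A_0)$. A policy that knows $\theta^\star$ attains equality.

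The excess over $\Psi_T$ in (2) is also optimal up to logarithms in the worst case. Take $K/d$ copies of each standard basis vector and standard Gaussian noise. For $T\ge d-1\ge1$, every policy has regret at least $\sqrt{(d-1)T}/27$ for some $\theta^\star\in[0,1]^d$ (Lattimore and Szepesvári, 2020, Theorem 15.2). On these instances $\Psi_T\le d$ by (1), and the split variant with $\lambda=1/d$ has excess $\widetilde O(\sqrt{dT})$.

### 4.2 Size of the Active Set

With one active action, a policy must give up its incumbent to test a challenger for more than one round.

**Theorem 4 (One active action is not enough).** There are absolute constants $c_0,p_0>0$ with the following property. Let $k=1$ and $p=q/N\le p_0$, and set $d=\lfloor p^{-1/9}\rfloor$ and $T=\lceil\sqrt d/p\rceil$. There are $d$ instances with common features, $L=1$, $S=2$, $\Delta_{\min}=1/2$ and independent Gaussian noise of standard deviation $R=d$, such that every policy, with any choice of initial action, has
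$$\mathbb E[R_T]\ge c_0\,\frac Nq\log\frac Nq$$
on at least one of them.

On these instances, the pooled parameters with $\lambda=1$ and $\delta=1/T$ give $\sqrt{\Gamma T}=O(p^{-3/4}\log(1/p))=o(N/q)$. Hence no policy with $k=1$ has regret $O(N/q+\sqrt{\Gamma T})$. When $q\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$, the discovery term of Tong et al. is therefore optimal in the worst case for $k=1$, and only for $k=1$.

## 5 Limitations

The learning terms retain logarithmic factors that can be avoided with full access. Theorem 4 uses a noise level that grows with $N/q$, and we do not determine the optimal discovery cost for $k=1$ at a fixed noise level. The absolute constants are not optimized, and we have not evaluated PC-Test experimentally.

## Appendix A. Proofs of the Regret Upper Bounds

We treat $\mathcal P$ as fixed and write $\mathcal F_t$ for the history through round $t$. Because the score intervals are nested, every inspection preserves
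$$b_0\le b_1\le\dots\le b_J,\qquad b_J\le b_\ell+\omega_\ell\quad(0\le\ell\le J). \tag{3}$$
Depths change only when a test is completed, and a new contender always comes from the batch. Hence, after Step 3 of any round, the contender has been inspected at its current depth.

### A.1 Tests and Confidence

**Lemma 5 (Number of completed tests).** A completed level-$\ell$ test leaves its action with depth at least $\ell$. At most $M$ tests are completed.

*Proof.* During the test, the contender has depth $\ell-1$, so $\alpha=n_\ell\|x_c\|_{V^{-1}}^2>1$. Completion replaces $\alpha$ by $\alpha/(1+\alpha)<1$ and multiplies $\det V$ by $1+\alpha>2$. By the arithmetic-geometric mean inequality,
$$\det V/\lambda^d\le\big(1+TL^2/(\lambda d)\big)^d. \tag{4}$$
Each regression therefore receives at most $\Lambda$ tests. ∎

Let $\mathcal E$ be the event that $|\widehat\mu_\ell(i)-\mu_i|\le\omega_\ell/2$ for every estimate frozen during the run.

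**Lemma 6 (Confidence).** We have $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, at all times,
$$\underline\mu_\ell(i)\le\mu_i\le\underline\mu_\ell(i)+\omega_\ell\quad(\ell\le r(i)),\qquad b_J\le\mu_a\le\mu^\star. \tag{5}$$

*Proof.* When $\widehat\mu_\ell(i)$ is frozen, $\beta\|x_i\|_{V^{-1}}\le\beta/\sqrt{n_\ell}\le\omega_\ell/2$. It suffices to bound each error by $\beta\|x_i\|_{V^{-1}}$.

*Pooled variant.* Theorem 2 of Abbasi-Yadkori et al. (2011) concerns predictable covariates and conditionally $R$-sub-Gaussian noise. It states that, with probability at least $1-\delta$, at all times
$$\|\widehat\theta-\theta^\star\|_V\le R\sqrt{\log(\det V/\lambda^d)+2\log(1/\delta)}+\sqrt\lambda S .$$
Enlarge the filtration by revealing all batches at time zero. The batches after round $t$ are independent of $\mathcal F_t$, so the noise remains conditionally sub-Gaussian. Rewards from a running test affect no decision until it is completed. In the enlarged filtration, it is thus known at the start of a test whether it will be completed. The covariates
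$$x_{I_t}\mathbf 1\{\text{round }t\text{ belongs to a test that is completed}\}$$
are therefore predictable. The cited theorem, (4) and Cauchy–Schwarz give the required bound.

*Split variant.* Generate the rewards from arrays $Z^{(0)},\dots,Z^{(J)}$ whose entries are independent of each other and of the batches. The entry $Z^{(j)}_{t,i}$ has the reward law of $i$. Playing $i$ in round $t$ returns $Z^{(j)}_{t,i}$ during a level-$j$ test, and $Z^{(0)}_{t,i}$ outside tests. This does not change the law of the run.

Fix $\ell$ and consider the following part of the state:

- the rounds and actions of the completed tests of level at most $\ell$;
- the thresholds $b_0,\dots,b_{\ell-1}$;
- the contender and its progress, recorded only if it is running or requesting a level at most $\ell$.

We claim that this part evolves as a function of the batches and $Z^{(1)},\dots,Z^{(\ell-1)}$. Together with those arrays, it determines every $\min\{r(i),\ell\}$ and every defined score $\underline\mu_j(i)$ with $j<\ell$. It therefore determines all requests, cancellations and completions at levels up to $\ell$, and the effect of the corresponding inspections and of Step 3 on $b_0,\dots,b_{\ell-1}$.

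A test of level $j>\ell$ has no effect on this part. In Step 2 it yields to a request of level at most $\ell$, exactly as if no test were running. Its completion changes only regression $j$. The inspection that follows leaves $b_0,\dots,b_{\ell-1}$ unchanged, because the contender was already inspected at depth $j-1$. This proves the claim.

Now condition on the batches and $Z^{(1)},\dots,Z^{(\ell-1)}$. The design of regression $\ell$ and all its freezing times are fixed, and its noise terms are independent. The error of a frozen estimate is
$$x_i^\top V^{-1}\sum_sx_{I_s}\eta_s-\lambda x_i^\top V^{-1}\theta^\star .$$
The first term is $R\|x_i\|_{V^{-1}}$-sub-Gaussian. The second has absolute value at most $\sqrt\lambda S\|x_i\|_{V^{-1}}$. A union bound over the $KJ$ pairs $(i,\ell)$ gives $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof of (5).* We use induction on $\ell$, the case $\ell=0$ being immediate. On $\mathcal E$, the interval $[\mu_i-\omega_\ell,\mu_i]$ contains $\widehat\mu_\ell(i)-\omega_\ell/2$. By induction, it also meets the interval onto which that point is projected. It therefore contains the projection $\underline\mu_\ell(i)$. Finally, $b_J$ always equals a lower score of the incumbent. ∎

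### A.2 Requests

In Lemmas 7, 8, 9 and 11, fix $\ell\in[J]$ and put
$$D=\sum_{j=1}^\ell n_j\le3\bar\beta^24^\ell,\qquad m=256MD\le C\Gamma4^\ell .$$
Let $H_t$ be the set of all actions that request a level at most $\ell$ at the start of round $t$. It is $\mathcal F_{t-1}$-measurable. Call round $t$ *$\ell$-busy*, or simply *busy*, if a test of level at most $\ell$ is running after Step 2. Every round with $\mathcal Q_t\cap H_t\ne\varnothing$ is busy. Let $B_t$ be the value of $b_J$ at Step 5 of round $t$.

**Lemma 7 (Pathwise properties).**

(a) An action that requests no level at most $\ell$ never requests such a level later. In particular, $H_{t+1}\subseteq H_t$.

(b) If round $t$ is busy, its contender belongs to $\mathcal Q_s\cap H_s$ for some $s\in(t-D,t]$.

(c) If round $t\le T-D+1$ is busy, a test of level at most $\ell$ is completed or cancelled in a round of $[t,t+D)$.

(d) When a test is cancelled, $b_J$ is strictly larger than at the beginning of the round in which that test started.

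(e) On $\mathcal E$, we have $\mu_{I_t}\ge B_t-6\omega_j$ if the play in round $t$ belongs to a level-$j$ test, and $\mu_{I_t}\ge B_t$ if it belongs to no test.

(f) Suppose that $g\in\mathcal Q_s$, that $s+D-1\le T$, and that $\mathcal Q_v\cap H_v\subseteq\{g\}$ whenever $|v-s|<D$. On $\mathcal E$, after round $s+D-1$,
$$b_j\ge\mu_g-\omega_j\qquad(0\le j\le\ell).$$

*Proof.* (a) Depths never decrease, so the claim holds if $r(i)\ge\ell$. Otherwise $\underline\mu_r(i)+\omega_r\le b_r$ for $r=r(i)$. The left side cannot increase with depth. The right side cannot decrease with depth or time.

(b) Let $s$ be the last round up to $t$ in which the identity of the contender changed. Then $c\in\mathcal Q_s\cap H_s$. After a cancellation or a round without a test, $c$ would request nothing, and by (a) with $\ell=J$ it would never be tested again. So $c$ has been tested in every round since $s$. By Lemma 5, the levels of these tests strictly increase, and they are at most $\ell$. Hence $t-s+1\le D$.

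(c) Until a completion or cancellation, a test can be replaced only by one of lower level. A level-$j$ test lasts at most $n_j$ rounds.

(d) When a level-$j$ test starts, its request and (3) give $b_J\le b_{j-1}+\omega_{j-1}<\underline\mu_{j-1}(c)+2\omega_{j-1}$. At cancellation, $b_J\ge b_{j-1}$ exceeds the last quantity.

(e) If a level-$j$ test survives Step 4, then (3) and (5) give
$$\mu_c\ge\underline\mu_{j-1}(c)\ge b_{j-1}-2\omega_{j-1}\ge B_t-3\omega_{j-1}=B_t-6\omega_j .$$
Otherwise the incumbent is played, and (5) applies.

(f) It suffices to find a moment, by the end of round $s+D-1$, at which $g$ has been inspected at its current depth $r$ and requests no level at most $\ell$. Indeed, for $j\le r$ we then have $b_j\ge\underline\mu_j(g)\ge\mu_g-\omega_j$. For $r<j\le\ell$ we have $b_j\ge b_r\ge\underline\mu_r(g)+\omega_r\ge\mu_g$.

If $g\notin H_s$, Step 3 of round $s$ provides such a moment. Otherwise round $s$ is busy, and its contender is $g$ by (b). No other batch action requests a level at most $\ell$ during $[s,s+D)$. Thus $g$ is tested without interruption until a test is cancelled, or until a completion leaves it with no request of level at most $\ell$. One of these occurs within $D$ rounds and provides the required moment. ∎

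Let $\pi=q/(N+2)$, and define
$$\nu(H)=\mathbb E|\mathcal Q_1\cap H|=|H\cap\mathcal P|+\pi|H\setminus\mathcal P| .$$
A batch meets a fixed set $H$ with probability at most $\nu(H)$ and misses it with probability at most $e^{-\nu(H)}$. Put $h_t=\nu(H_t)$, which is nonincreasing in $t$. For $y\in(0,1]$, let
$$\sigma(y)=|\{t\le T:Dh_t>y\}| .$$

**Lemma 8 (Decay of requests).** For all $x\ge0$ and $t\le T$,
$$\mathbb P\Big(\sigma(y)\ge\frac{128(M+x)D}{y}\Big)\le e^{-x},\qquad \mathbb E\min\{1,Dh_t\}\le\frac mt .$$

*Proof.* Let $w=\lceil D/y\rceil$, so that $D\le w\le2D/y$. Divide time into epochs of $16w$ rounds. Divide each epoch into four consecutive parts of lengths $12w$, $w$, $2w$ and $w$. Using the scores at the start of the epoch, define $f(Q)=\max_{i\in Q}\underline\mu_{r(i)}(i)$. Call the epoch *good* if neither of the following events occurs.

- The maximum of $f(\mathcal Q_t)$ over the last $4w$ rounds strictly exceeds its maximum over the first $12w$ rounds.
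- Every round of the third part has $Dh_t>y$ and $\mathcal Q_t\cap H_t=\varnothing$.

Given the past, the first event has probability at most $1/4$ by exchangeability. The second has probability at most $e^{-2wy/D}\le e^{-2}$. So each epoch is good with conditional probability at least $1/2$.

We claim that a test is completed in any good epoch throughout which $Dh_t>y$. Suppose not. Then the scores are fixed during the epoch, so $b_J$ is constant during its last $4w$ rounds. Some round of the third part is busy. By Lemma 7(c), a test of level at most $\ell$ is cancelled in the third or fourth part. That test lasted at most $n_\ell\le w$ rounds, so it started within the last $4w$ rounds. This contradicts Lemma 7(d).

Consequently, $\sigma(y)\ge16wn$ implies that the number $G$ of good epochs among the first $n$ is at most $M$. The event is empty if $16wn>T$. Otherwise its probability is at most
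$$\mathbb P(G\le M)\le2^M\,\mathbb E[2^{-G}]\le2^M(3/4)^n .$$
Take $n=\lceil3M+4x\rceil\le4(M+x)$. Since $(3/4)^3<1/2$ and $(3/4)^4<1/e$, the first claim follows.

By monotonicity, $Dh_t>y$ if and only if $\sigma(y)\ge t$. Therefore
$$\mathbb E\min\{1,Dh_t\}\le\int_0^\infty\min\{1,e^{M-yt/(128D)}\}\,dy=\frac{128(M+1)D}{t}\le\frac mt .\qquad∎$$

### A.3 Expected Regret

Let $\mu_t^{\max}$ be the largest mean in $\mathcal Q_1\cup\dots\cup\mathcal Q_t$.

**Lemma 9 (Tracking the best arrival).** For every $t\le T$,
$$\mathbb P(t\text{ is busy})\le\frac{2m}t,\qquad \mathbb P\big(\mathcal E\cap\{B_t<\mu_t^{\max}-\omega_\ell\}\big)\le32\Big(\frac mt\Big)^{3/4}.$$

*Proof.* Both claims are trivial for $t\le2m$, so assume $t>2m$. By Lemma 7(a,b), if $t$ is busy, then one of the batches in rounds $t-D+1,\dots,t$ meets $H_{t-D+1}$. This has probability at most $\mathbb E\min\{1,Dh_{t-D+1}\}\le2m/t$.

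For the second claim, rank batches by their largest mean. Break ties with i.i.d. continuous labels, independent of the run. The index $W$ of the best of the first $t$ batches is uniform on $[t]$. Hence $W\le m$ or $W>t-m$ with probability $2m/t$.

Fix $s$ with $m<s\le t-m$. Put $s_0=s-D+1\ge s/2$ and $H=H_{s_0}$, and let $g$ be a best action in $\mathcal Q_s$. Suppose that $W=s$ and that the event in the lemma occurs. By Lemma 7(a,f), some batch $\mathcal Q_v$ with $|v-s|<D$ meets $H\setminus\{g\}$.

Condition on $\mathcal F_{s_0-1}$. Then $H$ is fixed and the batches from round $s_0$ onward are i.i.d. We bound the probability that $W=s$ and $\mathcal Q_v$ meets $H\setminus\{g\}$.

*Case 1: $v\ne s$.* If $W=s$, then batch $s$ is the best among those indexed by $\{s,\dots,t\}\setminus\{v\}$. This event has probability at most $1/(t-s)$ and is independent of $\mathcal Q_v$. The joint probability is at most $\nu(H)/(t-s)$.

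*Case 2: $v=s$.* Fix $i\in H$. If $W=s$ and $i\in\mathcal Q_s\setminus\{g\}$, then $\mathcal Q_s\setminus\{i\}$, with the same label, still beats batches $s+1,\dots,t$. Given $i\in\mathcal Q_s$, the set $\mathcal Q_s\setminus\{i\}$ can be coupled as a subset of a fresh batch. To do so, remove $i$ from the fresh batch if it is present, and otherwise remove a uniformly chosen pool member. The conditional probability of winning is thus at most $1/(t-s+1)$. Multiplying by $\mathbb P(i\in\mathcal Q_s)$ and summing over $i\in H$ again gives at most $\nu(H)/(t-s)$.

There are fewer than $2D$ values of $v$. Also, the conditional probability of $W=s$ is itself at most $1/(t-s)$. By Lemma 8, index $s$ contributes at most
$$\frac{\mathbb E\min\{1,2Dh_{s_0}\}}{t-s}\le\frac{4m}{s(t-s)}=\frac{4m}t\Big(\frac1s+\frac1{t-s}\Big).$$
Summing over $s$ and adding $2m/t$ gives at most $(m/t)(6+8\log(t/m))$. The inequality $\log\xi\le4(\xi^{1/4}-1)$ finishes the proof. ∎

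The next lemma shows that replacing challengers by batches costs only a constant.

**Lemma 10 (Cost of the best arrival).** We have $\sum_{t\le T}\mathbb E[\mu^\star-\mu_t^{\max}]\le\Psi_T(\mathcal P)+4/q$. Under the uniform initialization of Theorem 1, $\mathbb E\Psi_T(\mathcal P)\le\mathbb E\Psi_T(\mathcal A_0)+4/q$.

*Proof.* Fix $u$ such that $\mathcal P$ misses $U=\{i:\Delta_i\le u\}$. Other values of $u$ contribute nothing. Write $\rho=\rho(u)$, and let $\rho'$ be the probability that a batch misses $U$. Then $\mathbb P(\mu^\star-\mu_t^{\max}>u)=(\rho')^t$.

Suppose first that $|U|\le N$. The law of a batch does not depend on the two active pool actions, so take both outside $U$. The challenger set meets $U$ with probability $1-\rho$, and any given challenger enters the batch with probability $N/(N+2)$. Hence
$$\frac N{N+2}(1-\rho)\le1-\rho'\le1-\rho .$$
This also holds for $|U|>N$, because $\rho=0$ for $|U|\ge N$ and $\rho'$ is nonincreasing in $|U|$. Using $1-\rho\ge q/N$,
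$$\sum_{t\le T}\big((\rho')^t-\rho^t\big)\le\frac1{1-\rho'}-\frac1{1-\rho}\le\frac2{N(1-\rho)}\le\frac2q .$$
Integrating over $u\in[0,2]$ proves the first claim.

Given $\mathcal P$, the two other initial actions meet $U$ with probability at most $2\kappa(u)/N$. By (1), the expected integrands of $\Psi_T(\mathcal P)$ and $\Psi_T(\mathcal A_0)$ differ by at most $2/q$. Integration proves the second claim. ∎

**Proof of Theorem 1.** We have $\mu_t^{\max}-B_t\le2=\omega_0$ and $\omega_{\ell-1}-\omega_\ell=\omega_\ell$. Together with Lemma 7(e), this gives on $\mathcal E$
$$\mu_t^{\max}-\mu_{I_t}\le\omega_J+\sum_{\ell=1}^J\omega_\ell\Big(\mathbf 1\{B_t<\mu_t^{\max}-\omega_\ell\}+6\cdot\mathbf 1\{t\text{ is }\ell\text{-busy}\}\Big).$$
Apply Lemma 9 at each level and use $\omega_J\le2/\sqrt T$:
$$\mathbb E\big[(\mu_t^{\max}-\mu_{I_t})\mathbf 1_{\mathcal E}\big]\le\frac2{\sqrt T}+C\sum_{\ell\ge1}2^{-\ell}\min\Big\{1,\Big(\frac{\Gamma4^\ell}t\Big)^{3/4}\Big\}\le C\sqrt{\frac\Gamma t}.$$
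For the last step, split the sum at $2^\ell=\sqrt{t/\Gamma}$. The terms decay geometrically on both sides of this point.

The complement of $\mathcal E$ contributes at most $2\delta$ per round. Summing over $t$ and applying Lemma 10 proves both claims, since $8/q\le8\sqrt{\Gamma T}$. ∎

### A.4 High-Probability Regret

Write $\|X\|_z=(\mathbb E|X|^z)^{1/z}$.

**Lemma 11 (Rounds with a large gap).** Let $X_\ell=\mathbf 1_{\mathcal E}\,|\{t\le T:\Delta_{I_t}>4\omega_\ell\}|$. For every $z\ge1$,
$$\|X_\ell\|_z\le C\big((M+z)D+zN/q\big).$$

*Proof.* Let $\tau$ be the first round after which $b_j\ge\mu^\star-\omega_j$ for all $j\le\ell$. Set $\tau=T$ if there is no such round.

*Rounds after $\tau$.* Work on $\mathcal E$. A test of level $j\le\ell$ that starts after round $\tau$ has
$$\underline\mu_{j-1}(c)+2\omega_{j-1}>b_{j-1}+\omega_{j-1}\ge\mu^\star .$$
By (5), it is never cancelled. So at most one test of level at most $\ell$ is cancelled after $\tau$. By Lemmas 5 and 7(c), at most $(M+2)D$ rounds after $\tau$ are busy, allowing $D$ for the end of the horizon. In every other round after $\tau$, Lemma 7(e) gives $\mu_{I_t}\ge B_t-3\omega_\ell\ge\mu^\star-4\omega_\ell$. Hence
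$$X_\ell\le\tau\mathbf 1_{\mathcal E}+(M+2)D. \tag{6}$$

*Bounding $\tau$.* Since $h_t$ is predictable and nonincreasing, $\sigma=\sigma(1/16)$ is a stopping time. Lemma 8 gives $\|\sigma\|_z\le C(M+z)D$. If $\sigma=T$, then $\tau\le\sigma$. Otherwise, condition on $\mathcal F_\sigma$. The set $H=H_{\sigma+1}$ has $\nu(H)\le1/(16D)<1$, so it misses $\mathcal P$.

Extend the i.i.d. batch sequence beyond $T$. Divide the rounds after $\sigma$ into segments, each with consecutive parts of lengths $D$, $\lceil1/\pi\rceil$ and $D$. A segment *succeeds* if $i^\star$ appears in its middle part and no batch at distance less than $D$ from the first such appearance meets $H\setminus\{i^\star\}$.

The action $i^\star$ appears in the middle part with probability at least $1-1/e$. Given the rounds in which it appears, any other pool action belongs to a given batch with probability at most $q/(N+1)\le2\pi$. The second condition thus fails with conditional probability at most $2D\cdot2\nu(H)\le1/4$. Segments therefore succeed independently, each with probability at least $2/5$.

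The index $G$ of the first successful segment has a geometric tail, so $\|G\|_z\le Cz$. On $\mathcal E$, Lemma 7(a,f) gives
$$\tau\le\sigma+G\big(2D+\lceil1/\pi\rceil\big).$$
Combining this with (6) and $\lceil1/\pi\rceil\le4N/q$ proves the lemma. ∎

**Proof of Theorem 2.** For every $j\in[J]$,
$$\Delta_{I_t}\le4\omega_j+\sum_{\ell=1}^j4\omega_\ell\mathbf 1\{\Delta_{I_t}>4\omega_\ell\}. \tag{7}$$
Sum over $t$, and apply Minkowski's inequality and Lemma 11:
$$\|R_T\mathbf 1_{\mathcal E}\|_z\le4\omega_jT+C\big(\Gamma'2^j+zN/q\big). \tag{8}$$

If $\Gamma'\ge T$, then $R_T\le2T\le2\sqrt{\Gamma'T}$. Otherwise, take the least $j$ with $4^j\Gamma'\ge T$, which lies in $[J]$. In both cases, $\|R_T\mathbf 1_{\mathcal E}\|_z\le C(\sqrt{\Gamma'T}+zN/q)$.

Next, suppose that $4\omega_J<\Delta_{\min}$, and take the least $j$ with $4\omega_j<\Delta_{\min}$. Then $2^j\le16/\Delta_{\min}$. Every nonzero gap exceeds $4\omega_j$, so the first term of (7) may be multiplied by $\mathbf 1\{\Delta_{I_t}>4\omega_j\}$. Thus (8) holds without its first term, and gives $C(\Gamma'/\Delta_{\min}+zN/q)$. If instead $\Delta_{\min}\le4\omega_J\le8/\sqrt T$, the same bound follows from $\sqrt{\Gamma'T}\le8\Gamma'/\Delta_{\min}$.

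By Markov's inequality, $R_T\mathbf 1_{\mathcal E}$ exceeds $e\|R_T\mathbf 1_{\mathcal E}\|_z$ with probability at most $e^{-z}\le\delta'$. Since $\mathbb P(\mathcal E^c)\le\delta$, the theorem follows. ∎

## Appendix B. Proofs of the Regret Lower Bounds

**Proof of Theorem 3.** Fix $u$ such that $\mathcal A_0$ contains no action with gap at most $u$. Until one of these $\kappa(u)$ actions is drawn, all of them are inactive, and each challenger set misses them with conditional probability $\rho(u)$. Hence $\mathbb P(\Delta_{I_t}>u)\ge\rho(u)^t$. Integrating over $u$ and summing over $t$ gives the lower bound.

A policy that always plays and retains its best candidate attains equality for these $u$. For all other $u$, it has $\Delta_{I_t}\le u$. ∎

**Proof of Theorem 4.** We take $p_0$ small, so that $p\le1/2$ and $d$ is large. Let $x_i=e_i$ for $i\le d$ and $x_i=0$ for $i>d$. The instances are
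$$\theta^{(1)}=\tfrac12e_1,\qquad\theta^{(j)}=\tfrac12e_1+e_j\quad(2\le j\le d).$$
Write $\mathbb P_j$ and $\mathbb E_j$ for probability and expectation under $\theta^{(j)}$.

Call round $t$ *open* if $\mathcal A_{t-1}\ne\{1\}$. Let $X$ count the open rounds, and put $x=p\,\mathbb E_1X$. In an open round, action $1$ is unavailable with probability $1-p\ge1/2$. Hence $\mathbb E_1R_T\ge x/(4p)$. This proves the theorem if $x\ge\frac18\log d$, so assume $x<\frac18\log d$.

*Some action is often never active.* Let $F$ count the actions in $\{2,\dots,d\}\setminus\mathcal A_0$ that have not yet been drawn in an open round. Initially $F\ge d-2$. Write $F_T$ for its final value, and let $\Phi(F)=\sum_{n=1}^F1/n$.

Reveal the challengers of an open round one at a time. Each draw is uniform over at least $N/2$ actions. It therefore lowers $F$ with probability at most $2F/N$, in which case $\Phi$ falls by $1/F$. The expected decrease of $\Phi$ in an open round is at most $2p$. Thus
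$$\mathbb E_1\Phi(F_T)\ge\Phi(d-2)-2x\ge\log(d-1)-\tfrac14\log d .$$
Since $\Phi(F)\le1+\log(1+F)$, Jensen's inequality gives
$$1+\mathbb E_1F_T\ge(d-1)d^{-1/4}/e .$$

Let $E_j$ be the event that $j$ is never active. An action counted by $F_T$ can become active only by replacing action $1$. The number of such replacements is at most one plus the number of open rounds in which action $1$ is drawn, so its expectation is at most $1+x$. Therefore
$$\sum_{j=2}^d\mathbb P_1(E_j)\ge(d-1)d^{-1/4}/e-2-x .$$
For large $d$, some $j\ge2$ has $\mathbb P_1(E_j)\ge d^{-1/4}/3$.

*Change of measure.* Stop the process when this $j$ first becomes active, or at time $T$. The stopped history determines $E_j$. Up to the stopping time, $j$ can be played only when it is a challenger, so its expected number of plays is at most $pT\le2\sqrt d$.

Instances $1$ and $j$ differ only in the mean of action $j$, and each play of it contributes $1/(2R^2)$ to the relative entropy. By the chain rule and Pinsker's inequality,
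$$\mathbb P_j(E_j)\ge\mathbb P_1(E_j)-\frac{\sqrt{pT}}{2R}\ge\tfrac13d^{-1/4}-d^{-3/4}.$$

Under instance $j$, on $E_j$, every round in which $j$ is not a challenger costs at least $1/2$. Since $p\le d^{-9}$ and $T\ge\sqrt d/p$, for large $d$ we obtain
$$\mathbb E_jR_T\ge\frac T2\big(\mathbb P_j(E_j)-p\big)\ge\frac{d^{1/4}}{8p}\ge\frac{c_0}p\log\frac1p .\qquad∎$$
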